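\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bx}{{\bf x}}
\newcommand{\mtry}{m_{\textrm{try}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemme}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\Large \textbf{\textsf{Impact of the bootstrap on pruned random forests\\ in high dimension}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Breiman's forests grow each tree on a bootstrap sample. Their theory usually replaces the bootstrap by subsampling without replacement, on the understanding that the change is harmless. We prove that it can destroy consistency. We consider a sparse additive model with uniform covariates and Gaussian noise, in which the dimension $d$ and the number $\mtry$ of candidate coordinates grow as powers of the sample size $n$. Suitably pruned bootstrap forests are consistent as soon as $d/\mtry\le n^{1-\eta}$ for some $\eta>0$, and the exponent $1$ is sharp. Subsampled forests have a different sharp threshold, $\mtry=d^{1/\varrho}$, where $\varrho$ is the ratio of the sub-Gaussian constant of the response to its variance. Polynomially below it, they do no better than a constant, whatever the subsample size, the pruning and the number of trees. For a sparse linear model with $\mtry=\sqrt d$ and $d=n^{\delta}$, $0<\delta<2$, a pruned bootstrap forest is therefore consistent while no subsampled forest is.
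\end{abstract}

\section{Introduction}

A random forest \citep{Br01} predicts by averaging many randomized regression trees. Each tree is fitted to a resampled version of the data by the CART rule \citep{BrFrOlSt84}, and each of its cuts is chosen among $\mtry$ coordinates drawn at random from the $d$ available ones. The user must thus choose a resampling scheme, a value of $\mtry$ and a tree size.

The original algorithm resamples with replacement, but most of its theory concerns subsampling without replacement \citep{ScBiVe15,MeHo16,WaAt18}. \citet{BiSc16} single out the role of the bootstrap as poorly understood. The available evidence suggests that little is lost in the substitution. For smooth statistics, bagging behaves like half-sampling \citep{BuSt06,FrHa07}. Honest trees are consistent under either scheme \citep{BlLe26}, and the bootstrap is known to aggravate some biases in variable selection \citep{St07}.

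Our starting point is the work of \citet{DuSc16}. They obtained the same risk bound for pruned and for subsampled median forests. In experiments on Breiman's forests, they found that subsamples of size $0.63n$ reproduce the bootstrap and that a tuned subsample size does at least as well. They concluded that bootstrapping has no particular interest. We ask whether subsampling and pruning, tuned at will, can always do what the bootstrap does.

The answer is tied to the parameter $\mtry$. High-dimensional consistency results for CART forests need it to be almost as large as $d$. \citet{Ch22} take it to be a fixed fraction of $d$. For additive models and trees of depth $k$, the bound of \citet{KlTi24} has an approximation term of order $d/(k\,\mtry)$ and an estimation term of order $2^k/n$, up to logarithms, so it requires $d/\mtry=o(\ln n)$. When $d$ is a power of $n$, this excludes the common choice $\mtry=\sqrt d$, the default of the package \texttt{ranger} \citep{WrZi17}. The difficulty is that a relevant coordinate is then offered only once every $\sqrt d$ levels, long after a balanced tree has run out of observations.

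We have two aims, in a sparse additive model with uniform covariates and Gaussian noise: $(i)$ to show that pruned bootstrap forests overcome this difficulty, and remain consistent when $d/\mtry$ is as large as $n^{1-\eta}$; $(ii)$ to find the threshold on $\mtry$ below which every subsampled forest fails. Together, these results give a negative answer to the question above. We know of no earlier setting in which Breiman's forest is consistent with the bootstrap and inconsistent with every subsample size.

The mechanism is a strong form of the preference of CART for cuts near the ends of a cell \citep{BrFrOlSt84,CaKlTi22}. The idea that this preference is useful, because it saves observations for later cuts, is due to \citet{Is15}. We show that its strength depends on the resampling scheme, and that it can decide consistency.

Section \ref{S-def} defines the forests. Section \ref{S-theory} states the results, and Section \ref{S-disc} discusses their scope. Proofs are gathered in Section \ref{S-proofs}.

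\section{First definitions}\label{S-def}

\subsection{General framework}

We observe independent copies $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ of a pair $(\bX,Y)\in[0,1]^d\times\mathbb R$ and estimate $m(\bx)=\E[Y|\bX=\bx]$. The forest $m_{M,n}$ is the average of $M$ trees, randomized by independent copies of a variable $\Theta$. We allow $M=\infty$, which stands for the expectation over $\Theta$, and $M$ may depend on $n$. The risk is
\[
R_n=\E\big[m_{M,n}(\bX)-m(\bX)\big]^2 .
\]
The forest is \emph{consistent} if $R_n\to0$. We call it \emph{blind} if $\liminf R_n\ge\V[m(\bX)]$, that is, if it is asymptotically no better than the best constant.

\subsection{Breiman's forests}

Resampling gives observation $i$ a multiplicity $w_i$. In a \emph{bootstrap forest}, $w_i$ counts the occurrences of $i$ in $n$ uniform draws with replacement. In a \emph{subsampled forest}, $w_i=1$ on a uniformly chosen set of $a_n$ indices and $w_i=0$ elsewhere. The case $a_n=n$, with no resampling, is included.

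The \emph{points} of a cell $A$ are the indices $i$ with $\bX_i\in A$ and $w_i\ge1$. We write $N(A)$ for their number, $W(A)$ for their total multiplicity and $\bar Y_A$ for their weighted mean response. A cut divides $A$ into $A_1$ and $A_2$ along one coordinate, midway between two consecutive points. Its \emph{gain} is the decrease in the weighted sum of squares, namely
\begin{equation}\label{gain}
S^2\Big(\frac1{W(A_1)}+\frac1{W(A_2)}\Big)\ \ge\ \frac{4S^2}{W(A)},
\qquad\text{where } S=\sum_{i\in A_1}w_i(Y_i-\bar Y_A).
\end{equation}
A tree is built as follows.
\begin{enumerate}
\item Draw the multiplicities and start from the cell $[0,1]^d$.
\item In each cell with at least two points, draw a new uniform set of $\mtry$ \emph{candidate} coordinates, and perform the cut of largest gain along them. Ties are broken by a fixed order. This yields the \emph{full tree}.
\item Prune it, that is, keep a subtree with the same root.
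\item On each leaf $A$ of that subtree, predict $\bar Y_A$.
\end{enumerate}
Our negative results hold for every pruning rule, even a data-dependent one, and for no pruning at all. Our positive results use \emph{pruning to $t_n$ leaves}: cuts are performed level by level until there are $t_n$ leaves or no cut is left. This corresponds to the parameter \texttt{maxnodes} studied by \citet{DuSc16}.

\section{Theoretical results}\label{S-theory}

We work under the following assumption.

\medskip
\noindent{\bf (H)} {\it The vector $\bX=(X^{(1)},\dots,X^{(d)})$ is uniform on $[0,1]^d$ and
\[
Y=\sum_{j=1}^s m_j(X^{(j)})+\sigma\varepsilon,
\]
where $\varepsilon$ is standard Gaussian and independent of $\bX$. Each $m_j$ has bounded variation and is not almost everywhere constant. The quantities $s\ge1$, $\sigma>0$ and $m_1,\dots,m_s$ do not depend on $n$. Finally,
\[
d=n^{\delta+o(1)},\qquad \mtry=n^{\gamma+o(1)},\qquad 0<\gamma\le\delta .
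\]}

The first $s$ coordinates are called \emph{relevant} and the others \emph{irrelevant}. We set $\kappa=\delta-\gamma$, so that a branch must wait about $d/\mtry=n^{\kappa+o(1)}$ levels for a relevant candidate.

\subsection{Bootstrap forests}

\begin{theorem}\label{th-boot}
Assume {\bf (H)} and consider a bootstrap forest with any number of trees.
\begin{enumerate}
\item[$(i)$] Let $\kappa<1$. Prune the trees to $t_n$ leaves, where $t_n\ge n^{\kappa+\eta}$ for some $\eta>0$ and $t_n(\ln n)^9/n\to0$. Then
\[
R_n=O(1/\ln n).
\]
\item[$(ii)$] If $\kappa>1$, the forest is blind for every pruning rule.
\end{enumerate}
\end{theorem}

The rate is the one given by the bound of \citet{KlTi24} when $\mtry$ is proportional to $d$. The admissible ratio $d/\mtry$, however, goes from $o(\ln n)$ to any power of $n$ below the first. The single choice $t_n=\lfloor n/(\ln n)^{10}\rfloor$ works throughout this range.

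Theorem \ref{th-boot} holds because a bootstrap tree loses almost no observations while it waits.

\begin{proposition}\label{prop-thin}
Assume {\bf (H)} with $\kappa<1$, and let $\eta>0$. Outside an event whose probability decays faster than any power of $n$, the full bootstrap tree has the following property. Whenever a cell of depth at most $(d/\mtry)\ln n$ with at least $n^{\kappa+\eta}$ points is cut along an irrelevant coordinate, one of its children has at most $(\ln n)^6$ points.
\end{proposition}

Let us explain why. A balanced cut along an irrelevant coordinate has a gain of order at most $\ln n$. Cutting off one observation has a gain of about $\sigma^2w_i\varepsilon_i^2$. Both $w_i$ and $\varepsilon_i^2$ are $O(\ln n)$, but their product exceeds $(\ln n)^{3/2}$ for a fraction $n^{-o(1)}$ of the sample. One of these observations is extreme along some candidate coordinate. The tree therefore spends its uninformative cuts on removing a few points at a time.

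\subsection{Subsampled forests}

Without multiplicities, the competition between end cuts and balanced cuts is governed by the law of $Y$. Let $v=\V[Y]$, and let $v^\star$ be the smallest constant such that
\[
\E\, e^{\lambda(Y-\E Y)}\le e^{\lambda^2v^\star/2}\qquad\text{for all }\lambda\in\mathbb R .
\]
We set $\varrho=v^\star/v\in[1,\infty)$. The same comparison with the Gaussian law determines the scale at which standardized sums of a random walk are largest \citep{KaWa14}.

\begin{theorem}\label{th-sub}
Assume {\bf (H)} and consider a subsampled forest with any number of trees.
\begin{enumerate}
\item[$(i)$] If $\delta>\varrho\gamma$, the forest is blind for every sequence $1\le a_n\le n$ and every pruning rule.
\item[$(ii)$] If $\delta<\varrho\gamma$ and $\kappa<1$, take $\liminf a_n/n>0$ and prune as in Theorem \ref{th-boot}$(i)$. Then $\limsup R_n<\V[m(\bX)]$.
\end{enumerate}
\end{theorem}

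Thus, in the range $\kappa<1$ where the bootstrap succeeds, subsampled forests start to learn at $\mtry=d^{1/\varrho+o(1)}$. Roughly speaking, a subsampled tree can wait $\mtry^{\varrho-1}$ levels before noise fragments its sample, and this must be compared with $d/\mtry$.

The two theorems give the announced separation. In both corollaries, bootstrap trees are pruned to $\lfloor n/(\ln n)^{10}\rfloor$ leaves.

\begin{corollary}[Linear models]\label{cor-lin}
Assume {\bf (H)} with $m$ linear and $0<\kappa<1$. Then the bootstrap forest is consistent, and every subsampled forest is blind.
\end{corollary}

\begin{corollary}[Square-root rule]\label{cor-sqrt}
Assume {\bf (H)} with $\mtry=\lfloor\sqrt d\rfloor$, $0<\delta<2$ and $\varrho<2$. Then the bootstrap forest is consistent, and every subsampled forest is blind. The condition $\varrho<2$ holds if $m$ is linear, or if $\sigma\ge(\sup m-\inf m)/2$.
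\end{corollary}

The proof of Theorem \ref{th-sub}$(i)$ is uniform in $a_n$, so it also applies to a random subsample size independent of the data. In the setting of either corollary, one may therefore keep exactly the observations drawn by the bootstrap and erase their multiplicities. The forest then becomes blind. What matters is the repetitions, and not the $63\%$ of distinct observations.

\section{Discussion}\label{S-disc}

In the models of Corollaries \ref{cor-lin} and \ref{cor-sqrt}, no combination of subsampling and pruning matches the bootstrap. In particular, there is no subsampling rate, whether $1/2$ or $0.63$, to which the bootstrap is equivalent in general. The advantage has nothing to do with averaging, since Theorem \ref{th-boot} already holds for one tree. The multiplicities act on the shape of the tree.

The results also separate two ways of pruning. The consistent trees have far fewer than $n$ leaves, but they need a depth of at least $n^{\kappa-o(1)}$. A logarithmic bound on the depth would make them blind when $\kappa>0$. So would the common requirement that each child receive a fixed fraction of the points, since it forces such a bound.

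Several limits should be kept in mind. We prove consistency for pruned bootstrap forests, and not for fully grown ones. Theorem \ref{th-sub}$(ii)$ shows an improvement over a constant, and not consistency. The boundary cases $\kappa=1$ and $\delta=\varrho\gamma$ are left open. The proofs use the independence of the irrelevant coordinates and the unboundedness of the noise. We claim no separation for $\mtry=d/3$, the value used by \citet{DuSc16}, so their experiments are not contradicted. Finally, the argument compares powers of $\ln n$. We have run no simulations, and the effect may need very large samples to appear.

\section{Proofs}\label{S-proofs}

\subsection{Conventions}

We write $L=\ln n$, $K=\lfloor L^6\rfloor$ and $q=\mtry/d=n^{-\kappa+o(1)}$. Positive constants $c,C$ may change from line to line, and $n$ is large. An event is \emph{overwhelming} if the probability of its complement decays faster than any power of $n$. \emph{Column} $j$ is the vector $(X_i^{(j)})_{i\le n}$. A cut is \emph{thin} if one side has at most $K$ points.

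Three remarks are used repeatedly.
\begin{itemize}
\item The observations in a box that constrains at most $k$ coordinates are identified by these coordinates and two ranks for each. There are $e^{O(kL)}$ such \emph{descriptions}.
\item Bootstrap multiplicities are independent Poisson$(1)$ variables conditioned on having sum $n$, an event of probability at least $c/\sqrt n$. An overwhelming event for Poisson multiplicities is thus overwhelming for the bootstrap.
\item Every tree estimate is bounded by $\max_i|Y_i|$, whose fourth moment is $O(L^2)$. An event of probability $\pi$ therefore contributes $O(L\sqrt\pi)$ to any expected squared error below.
\end{itemize}

Besides the usual inequalities for independent variables, we need the following results.
\begin{itemize}
\item[(T1)] A convex function of a sum sampled without replacement has no larger a mean than with replacement \citep[Theorem 4]{Ho63}. Hence the Hoeffding and Bernstein bounds hold without replacement.
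\item[(T2)] A martingale started at $0$, with increments bounded by $B$, reaches $x>0$ while its predictable variation is at most $\Sigma^2$ with probability at most $\exp(-x^2/(2\Sigma^2+2Bx))$ \citep{Fr75}.
\item[(T3)] Let $Z$ be a sum of independent centred variables bounded by $B$, with $\V[Z]=\Sigma^2$. If $x/\Sigma\to\infty$ and $xB/\Sigma^2\to0$, then $\P[Z\ge x]\ge\exp(-(1+o(1))x^2/2\Sigma^2)$ \citep[Kolmogorov's inequality, see][Lemma 8.1]{LeTa91}.
\item[(T4)] Let $P_a$ be the empirical measure of $a$ independent draws from $P$. If a class of sets has at most $\mathcal N$ traces on any $2a$ points, then the probability that $P(A)-P_a(A)>x\sqrt{P(A)}$ for some $A$ in the class is at most $4\mathcal N e^{-ax^2/4}$ \citep{AnSh93}.
\end{itemize}

\subsection{Bootstrap forests}

\begin{proof}[Proof of Theorem \ref{th-boot}]
A branch has at most $n$ cells, and each has a relevant candidate with probability at most $sq$. If $\kappa>1$, then $snq\le n^{-c}$, and $(ii)$ follows from Lemma \ref{lem-blind} below.

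We turn to $(i)$. The conditions on $t_n$ imply $\eta<1$. For a function $f$, let
\[
\mathcal E(f)=\frac1{\sum_iw_i}\sum_{i=1}^n w_i\Big[(Y_i-f(\bX_i))^2-(Y_i-m(\bX_i))^2\Big].
\]
Let $f_\ell$ be the estimate given by the full tree stopped at depth $\ell$, and set $k=\lceil \eta L/(8sq)\rceil=n^{\kappa+o(1)}$.

\medskip\noindent\textbf{Approximation error.}
This step is the argument of \citet{KlTi24}, written with multiplicities. For a cell $A$, put
\[
D(A)=\sum_{i\in A}w_i\big[(Y_i-\bar Y_A)^2-(Y_i-m(\bX_i))^2\big].
\]
Let $V$ be the sum of the total variations of the $m_j$, and let $G(A)$ be the largest gain along a relevant coordinate (zero if $N(A)=1$). Expanding the squares, and then summing by parts along each relevant coordinate and using (\ref{gain}), we get
\[
D(A)\le2\sum_{j\le s}\sum_{i\in A}w_i(Y_i-\bar Y_A)\,m_j(X_i^{(j)})\le V\sqrt{W(A)G(A)} .
\]
The coordinate achieving $G(A)$ is a candidate with probability $q$. The expected gain in $A$ is thus at least $qD(A)_+^2/(V^2W(A))$.

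Let $e_\ell$ be the expectation of $\mathcal E(f_\ell)$ over the candidate sets. Summing over the leaves of $f_\ell$, and applying the Cauchy--Schwarz and Jensen inequalities, gives $e_{\ell+1}\le e_\ell-q(e_\ell)_+^2/V^2$. If $e_k>0$, then $1/e_{\ell+1}\ge1/e_\ell+q/V^2$ for all $\ell<k$. In every case,
\begin{equation}\label{approx}
e_k\le V^2/(qk)=O(1/L).
\end{equation}

\medskip\noindent\textbf{Number of leaves.}
Define \emph{principal} cells recursively, starting from the root. If a principal cell has a relevant candidate, both of its children are principal. Otherwise only the child with more points is, with ties broken arbitrarily.

Let $Z$ be the number of principal cells of depth less than $k$ that have a relevant candidate. The expected number of principal cells at depth $\ell$ is at most $(1+sq)^\ell$, so $\E Z\le(1+sq)^k\le e^sn^{\eta/8}$. Hence $Z\le n^{\eta/4}$ with probability $1-O(n^{-\eta/8})$. Moreover, any family of disjoint principal cells of depth at most $k$ has at most $Z+1$ members.

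Call a cell \emph{large} if it has at least $N_0=n^{\kappa+\eta/2}$ points, and \emph{small} otherwise. Work on the event of Proposition \ref{prop-thin}, applied with $\eta/2$. Up to depth $k$, every large cell is then principal, and every non-principal child of a large cell has at most $K$ points. Consequently, each leaf of $f_k$ is of one of two kinds.
\begin{itemize}
\item It is a large cell of depth $k$, or it lies in a maximal small cell that is principal. These principal cells are disjoint, so they account for at most $(Z+1)N_0$ leaves.
\item It lies in a non-principal child of a large cell. There are at most $k(Z+1)$ such children, each containing at most $K$ leaves.
\end{itemize}
With probability $1-O(n^{-\eta/8})$, the tree $f_k$ therefore has at most
\[
(n^{\eta/4}+1)(N_0+kK)\le n^{\kappa+\eta}\le t_n
\]
leaves. In that case the tree $\hat f$ pruned to $t_n$ leaves refines $f_k$, and $\mathcal E(\hat f)\le\mathcal E(f_k)$.

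\medskip\noindent\textbf{Estimation error.}
By Lemma \ref{lem-unif} below, $\int(\hat f-m)^2\le\mathcal E(\hat f)+1/L$ on an overwhelming event. The exceptional events contribute $o(1/L)$ to the expectations of $\int(\hat f-m)^2$ and $|\mathcal E(f_k)|$. With (\ref{approx}), this gives $\E\int(\hat f-m)^2=O(1/L)$. By Jensen's inequality, the forest satisfies the same bound.
\end{proof}

Here are the two lemmas just used.

\begin{lemme}\label{lem-blind}
Suppose that the branch of the full tree containing $\bX$ includes a cut along a relevant coordinate with probability $O(L^{-3})$. Then the forest is blind for every pruning rule.
\end{lemme}

\begin{proof}
Obtain $\bX'$ from $\bX$ by redrawing the relevant coordinates. With probability $1-O(L^{-3})$, the two points share a leaf of the full tree, and hence of any pruned version. By Jensen's inequality, $\E[m_{M,n}(\bX)-m_{M,n}(\bX')]^2=O(L^{-1/2})$.

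Put $h=m_{M,n}-m$. It follows that $\E[h(\bX)-h(\bX')]^2\to2\V[m(\bX)]$. The left-hand side is twice the expected variance of $h(\bX)$ given the forest and the irrelevant coordinates of $\bX$, so it is at most $2R_n$.
\end{proof}

\begin{lemme}\label{lem-unif}
Let $t_nL^9/n\to0$, and use either the bootstrap or subsampling with $a_n\ge cn$. On an overwhelming event, $\max_i|Y_i|\le L$ and $|\mathcal E(f)-\int(f-m)^2|\le1/L$ for every $f$ with values in $[-L,L]$ that is constant on the leaves of a tree with at most $t_n$ leaves.
\end{lemme}

\begin{proof}
For the bootstrap, use Poisson multiplicities and normalize $\mathcal E$ by $n$. For subsampling, condition on the selected indices. In both cases $\mathcal E(f)$ is an average of at least $cn$ independent terms with mean $\int(f-m)^2$.

Replace a term by zero when $w_i>L$ or $|Y_i|>L$. On an overwhelming event no term changes, and the mean changes by $o(1/L)$, uniformly in $f$. Rounding the values of $f$ to multiples of $1/n$ also costs $o(1/L)$. The terms are now bounded by $CL^3$. As $f$ varies, they form at most $e^{O(t_nL)}$ different vectors on any sample of size at most $2n$. Symmetrization and Hoeffding's inequality bound the probability of a deviation above $1/(2L)$ by $\exp(Ct_nL-cn/L^8)$.
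\end{proof}

\subsection{Thin cuts}

A cell of depth $n^\kappa$ depends on too many choices for a union bound over cells to control individual gains. We use such a bound only to show that some large gain is available (Lemma \ref{lem-supply}). To bound the gains along a given coordinate, we take a much smaller union, over the ways in which that coordinate has been used (Lemma \ref{lem-forced}).

\begin{lemme}\label{lem-supply}
Let $\mathcal A$ be a family of point sets that is determined by the multiplicities, the noise and the relevant columns. Suppose that a uniformly random ordering of any set in $\mathcal A$ offers a cut of gain at least $g$ with probability at least $p$, where $p\,\mtry\ge n^c$. Then, on an overwhelming event, every cell of depth at most $L/q$ whose point set is in $\mathcal A$ is cut with gain at least $g$.
\end{lemme}

\begin{proof}
Fix a description involving at most $L/q=o(d)$ coordinates. Condition on the corresponding columns and on the variables that determine $\mathcal A$. At least $d/2$ other columns order the described points uniformly and independently. If the point set is in $\mathcal A$, then at least $pd/4$ of these columns offer a gain of at least $g$, except with probability $e^{-pd/16}$. Since $L^2/q=o(pd)$, this holds for all descriptions at once on an overwhelming event.

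Now fix the data and the multiplicities, and grow the tree. Fewer than $n$ cells are cut. In each cell concerned, the new candidate set misses those $pd/4$ columns with probability at most $(1-p/4)^{\mtry}$.
\end{proof}

Put $U=\lceil L^{5/4}\rceil$. On the branch leading to a given observation, the number of cells of depth at most $L/q$ in which a given coordinate is a candidate is dominated by a binomial variable of mean at most $L+1$. Hence the following event is overwhelming:
\begin{equation}\label{cand}
\begin{array}{c}
\text{on every branch, up to depth $L/q$,}\\
\text{every coordinate is a candidate at most $U$ times.}
\end{array}
\end{equation}

Regard $\Theta$ as attaching a candidate set to each position of the infinite binary tree. Fix an irrelevant coordinate $j$ and a \emph{word} $h\in\{-K,\dots,K\}^U$. Fix also a \emph{guide}, which is either ``take the side of the cut on which $\bX_i$ lies'', for a given $i$, or ``take the child with more points''. The associated \emph{forced branch} starts at the root and proceeds as follows, for as long as this is possible.
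\begin{itemize}
\item If $j$ is a candidate for the $u$-th time, with $u\le U$ and $h_u\ne0$, cut off the $|h_u|$ points that are lowest ($h_u>0$) or highest ($h_u<0$) in column $j$. Continue with the remaining points.
\item Otherwise, perform the best cut among the candidates other than $j$, and follow the guide.
\end{itemize}
Let $I_0,I_1,\dots$ be its successive point sets. Let $\mathcal G_\ell$ be generated by $\Theta$, the responses, all columns except $j$, and $I_0,\dots,I_\ell$.

\begin{lemme}\label{lem-forced}
Given $\mathcal G_\ell$, column $j$ orders $I_\ell$ uniformly at random.
\end{lemme}

\begin{proof}
This holds for $\ell=0$ because $j$ is irrelevant. After a step of the second kind, $I_{\ell+1}$ is a $\mathcal G_\ell$-measurable subset of $I_\ell$, and its induced order is uniform. A step of the first kind reveals only which points are lowest or highest, and the order of the others remains uniform.
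\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-thin}]
Let $N_0=n^{\kappa+\eta}$ and $g=L^{3/2}$. Call $i$ \emph{heavy} if $w_i\ge L^{4/5}$ and $\varepsilon_i^2\ge L^{4/5}$. For Poisson multiplicities this has probability
\[
p_0=\exp\big(-O(L^{4/5}\ln L)\big)=n^{-o(1)} .
\]
Let $\mathcal A$ be the family of point sets $I$ with $|I|\ge N_0$ that contain at least $p_0|I|/2$ heavy points and satisfy
\[
\sum_{i\in I}w_i^2(1+\varepsilon_i^2)\le 10|I|,\qquad \max_{i\in I}\,\max(w_i,|\varepsilon_i|)\le L .
\]

\medskip\noindent\textbf{The cells of interest belong to $\mathcal A$.}
Use Poisson multiplicities and condition on the covariates. The bound on the maximum is overwhelming for the whole sample. Consider a fixed set of $N'\ge N_0$ indices. Except with probability $\exp(-N_0n^{-o(1)})$, at least $N'/2$ of them have $w_i\ge1$, at least $p_0N'/2$ are heavy, and the sum of the variables $\min(w_i^2(1+\varepsilon_i^2),2L^4)$ is at most $5N'$. Cells of depth at most $L/q$ have only $\exp(n^{\kappa+o(1)})$ descriptions. So, on an overwhelming event, all those with at least $N_0$ points have their point sets in $\mathcal A$.

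\medskip\noindent\textbf{They are cut with gain at least $g$.}
For $I\in\mathcal A$ we have $|\bar Y_I|\le C$. By (\ref{gain}), cutting off a single heavy point gains at least $w_i(Y_i-\bar Y_I)^2\ge cL^{8/5}\ge g$. A random ordering starts with a heavy point with probability at least $p_0/2$. Since $\gamma>0$, Lemma \ref{lem-supply} applies.

\medskip\noindent\textbf{Such a gain along an irrelevant coordinate requires a thin cut.}
For $I\in\mathcal A$, the numbers $z_i=w_i(Y_i-\bar Y_I)$ sum to zero, are bounded by $CL^2$ and have mean square at most $C$. Take a random ordering and a cut whose smaller side has $r>K$ points. The gain is at most $2S^2/r$, where $S$ is the sum of $r$ of the $z_i$ drawn without replacement. As $L^2\sqrt{g/r}\le1$, Bernstein's inequality gives
\begin{equation}\label{thick}
\P\big[\text{some cut that is not thin has gain at least }g\big]\le 2n\,e^{-cL^{3/2}} .
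\end{equation}

Suppose now that the proposition fails, while (\ref{cand}) and the two previous steps hold. Take an offending cell of minimal depth, and let $j$ be the coordinate along which it is cut. Every earlier cut along $j$ on its branch was thin, and the branch took the larger side. The cell therefore lies on a forced branch for $j$, guided by any one of its points. Its point set is in $\mathcal A$, and column $j$ offers in it a cut of gain at least $g$ that is not thin.

By Lemma \ref{lem-forced}, the probability of this last event is bounded by (\ref{thick}) for each coordinate, word, guide and depth. The number of these choices is at most
\[
d\,(2K+1)^U n^2=\exp\big(O(L^{5/4}\ln L)\big),
\]
and a union bound completes the proof.
\end{proof}

\subsection{Subsampled forests}

From now on we condition on the subsample, which consists of $a=a_n$ independent observations. Gains are invariant under translation of $Y$, so we assume $\E Y=0$. Let $F$ be the distribution function of $Y$, and let $\phi(y)=e^{y^2/2v^\star}$. Since $m$ is bounded and $v^\star\ge v>\sigma^2$, we have $\E\phi(Y)<\infty$.

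Given a constant $c_0>0$, we call a set $I$ of $N$ points \emph{regular} if
\begin{equation}\label{regular}
\begin{gathered}
N\ge n^{c_0},\qquad \max_{i\in I}|Y_i|\le3\sigma\sqrt L,\qquad \sup_y|F_I(y)-F(y)|\le n^{-c_0},\\
\frac1N\sum_{i\in I}\phi(Y_i)\le L^3,
\end{gathered}
\end{equation}
where $F_I$ is the empirical distribution function of its responses. A cut is \emph{balanced} if both sides have more than $N/L^2$ points. The next lemma is proved after the theorem.

\begin{lemme}\label{lem-order}
Fix $b>0$ and let $g=2bL$. Order a regular set by an independent uniform column. The following bounds hold uniformly over regular sets.
\begin{enumerate}
\item[$(a)$] Some unbalanced cut has gain at least $g$ with probability at most $n^{-b/v^\star+o(1)}$.
\item[$(b)$] Some cut that is not thin has gain at least $g$ with probability at most $n^{-b/v+o(1)}$.
\item[$(c)$] Given the identities and coordinates of the $\lfloor N/L^2\rfloor$ lowest and the $\lfloor N/L^2\rfloor$ highest points, some cut has gain at least $g$ with probability at least $n^{-b/v-o(1)}$.
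\item[$(d)$] If $\varrho>1$, some thin cut has gain at least $g$ with probability at least $n^{-b/v^\star-o(1)}$.
\end{enumerate}
\end{lemme}

\begin{proof}[Proof of Theorem \ref{th-sub}$(i)$]
Choose $b$ with $v^\star\gamma<b<v\delta$, and let $g=2bL$. Then $\beta=b/v-\gamma$ lies in $(0,\kappa)$. Choose $\beta<\beta_1<\beta_2<\kappa$, and put
\[
T=\lceil n^{\beta_1}\rceil,\qquad N_0=\lceil n^{\beta_2}\rceil,\qquad c_0=(\beta_2-\beta_1)/3 .
\]
Let $A_0,A_1,\dots$ be the cells containing $\bX$. Their candidate sets $\mathcal M_0,\mathcal M_1,\dots$ are independent and uniform; we extend this sequence beyond the leaf. With probability $1-O(qN_0)=1-O(n^{-c})$, none of the first $T+N_0$ sets contains a relevant coordinate.

A cell with fewer than $N_0$ points has fewer than $N_0$ levels below it. By Lemma \ref{lem-blind}, it is thus enough to prove that $\P[\mathcal B]=O(L^{-3})$, where $\mathcal B$ is the event that $A_0,\dots,A_{T-1}$ all have at least $N_0$ points and no relevant candidate. We may assume $a\ge N_0$, since otherwise $\mathcal B$ is empty.

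\medskip\noindent\textbf{Regularity along the branch.}
Consider the boxes that have at least $N_0$ points and constrain at most $T$ coordinates, all irrelevant. The responses are independent of these coordinates. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound over $e^{O(TL)}$ descriptions, all these boxes satisfy the first three conditions of (\ref{regular}) with probability $1-O(n^{-c})$. By (T4) with $x^2=N_0/(2a)$, on an overwhelming event they also satisfy $\mathrm{vol}(A)\le2N(A)/a$.

Among the cells of the tree that are such boxes, take the maximal ones that violate the last condition of (\ref{regular}). They are disjoint, and each has $N(A)\le L^{-3}\sum_{i\in A}\phi(Y_i)$. Their total volume is therefore at most $2L^{-3}a^{-1}\sum_i\phi(Y_i)$, where the sum runs over the subsample. This quantity has mean $O(L^{-3})$. Hence, up to an event of probability $O(L^{-3})$, $\mathcal B$ implies that $A_0,\dots,A_{T-1}$ are all regular.

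\medskip\noindent\textbf{Previously examined coordinates.}
Call $j\in\mathcal M_\ell$ \emph{fresh} if it is irrelevant and belongs to no earlier candidate set. Call step $\ell<T$ \emph{spoiled} if $A_\ell$ is regular and either fewer than half of the candidates are fresh, or a candidate that is not fresh offers an unbalanced cut of gain at least $g$. We bound the probability of this event in three parts.
\begin{itemize}
\item By Markov's inequality, fewer than half of the candidates are fresh with probability at most $2(Tq+s/d)$.
\item Some candidate is relevant, or has already been used for a cut on the branch, with probability at most $(s+T)q$.
\item If an irrelevant coordinate $j$ has not been used, then $A_\ell$ and its position are those of the tree grown without $j$, which is independent of column $j$. By Lemma \ref{lem-order}$(a)$, the probability that $A_\ell$ is regular and some such candidate offers an unbalanced cut of gain at least $g$ is at most $dq\,n^{-b/v^\star+o(1)}=n^{\gamma-b/v^\star+o(1)}$.
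\end{itemize}
Each step is thus spoiled with probability $O(n^{-c})$. By Markov's inequality, at most $T/2$ steps are spoiled, with probability $1-O(n^{-c})$.

\medskip\noindent\textbf{Fresh coordinates produce balanced cuts.}
Let $\mathcal F_\ell$ be generated by $\bX$, the responses, the relevant columns, the sets $\mathcal M_0,\dots,\mathcal M_\ell$ and the columns in $\mathcal M_0\cup\dots\cup\mathcal M_{\ell-1}$. It determines whether $A_\ell$ is regular and whether the step is spoiled. Given $\mathcal F_\ell$, the fresh columns are independent and uniform.

Suppose that $A_\ell$ is regular and the step is not spoiled. By Lemma \ref{lem-order}$(a)$, with conditional probability at least $1/2$, no fresh column offers an unbalanced cut of gain at least $g$. This event depends only on the extreme points on which Lemma \ref{lem-order}$(c)$ conditions. Given these points, some fresh column offers a gain of at least $g$ with probability at least
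\[
1-\big(1-n^{-b/v-o(1)}\big)^{\mtry/2}=n^{-\beta-o(1)} .
\]
When both events occur, the selected cut is balanced.

Since $Tn^{-\beta-o(1)}\ge n^c$, comparison with a binomial variable shows that, on an overwhelming event, $T/2$ regular and unspoiled steps cannot occur without more than $L^3$ balanced cuts. But each balanced cut multiplies the number of points by at most $1-L^{-2}$, so a branch has at most $L^3$ of them. Therefore $\P[\mathcal B]=O(L^{-3})$, uniformly in $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-sub}$(ii)$]
Here $\varrho>1$, because $\gamma\le\delta$. Choose $b$ with $v\delta<b<v^\star\gamma$. Put $g=2bL$, $k=\lfloor L/q\rfloor$ and $c_0=(1-\kappa)/3$. With probability tending to one, every set obtained by deleting at most $kK=n^{\kappa+o(1)}$ points from the subsample is regular. By Lemma \ref{lem-order}$(d)$ and Lemma \ref{lem-supply}, on an overwhelming event every regular cell of depth at most $k$ is cut with gain at least $g$. We work on these events and on (\ref{cand}).

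Follow the branch that always takes the child with more points. Suppose that it meets a cut that is not thin, at depth at most $k$ and before any relevant candidate. Let $j$ be the coordinate of the first such cut, and say that $j$ is then a candidate for the $u$-th time. All cells so far are regular. They form a forced branch whose word vanishes from position $u$ on, and each forced cut has gain at least $g$.

Fix $j$, $u$ and such a word with $r$ nonzero letters. By Lemma \ref{lem-forced}, Lemma \ref{lem-order}$(a)$--$(b)$ and successive conditioning, this scenario has probability at most $n^{-cr}n^{-b/v+o(1)}$. The total probability is at most
\[
dU\,n^{-b/v+o(1)}\sum_{r\ge0}(2KUn^{-c})^r=n^{\delta-b/v+o(1)}\longrightarrow0 .
\]
Moreover, $k+1$ successive candidate sets all miss the relevant coordinates with probability at most $(1-q)^{k+1}\le1/n$. So, with probability tending to one, the branch reaches a relevant candidate $j$ after at most $k$ cuts, all of them thin.

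As $m_j$ is not almost everywhere constant, there is a $z_j$ such that $\theta_j=\E[Y{\bf 1}_{X^{(j)}\le z_j}]\neq0$. Only $kK=o(a/\sqrt L)$ points have been lost. By the law of large numbers and (\ref{gain}), the cut performed in this cell has gain at least $3a\min_{j\le s}\theta_j^2$, with probability tending to one. The tree stopped just below this level has at most $kK+2\le t_n$ leaves, so the pruned tree $\hat f$ contains the cut.

In all cases $\mathcal E(\hat f)\le\mathcal E(f_0)\le\mathcal E(0)$, and $\E\,\mathcal E(0)=\V[m(\bX)]$. Hence $\limsup\E\,\mathcal E(\hat f)\le\V[m(\bX)]-3\min_j\theta_j^2$. Lemma \ref{lem-unif} and Jensen's inequality conclude the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-order}]
Integration by parts and (\ref{regular}) show that the responses in $I$ have mean $O(n^{-c})$ and mean square $v+o(1)$. As $F$ is Lipschitz, the centred responses $y_i=Y_i-\bar Y_I$ again satisfy (\ref{regular}), with a smaller $c_0$, with $4\sigma$ in place of $3\sigma$ and with $2L^3$ in place of $L^3$.

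Let $S_r$ be the sum of the first $r$ of the $y_i$ in the random order. The cut after position $r$ has gain
\[
\Gamma_r=\frac{N S_r^2}{r(N-r)} .
\]
By symmetry, we may restrict to $r\le N/2$ in $(a)$ and $(b)$. As in \citet{Se74}, we use that $S_r/r$ is a reverse martingale and $S_r/(N-r)$ is a martingale.

\medskip\noindent$(a)$
First let $r\le\sqrt L$. Then $\Gamma_r$ is at most $1+o(1)$ times the sum of the squares of the first $r$ values. Markov's inequality and (T1) give
\[
\P[\Gamma_r\ge g]\le e^{-(1-o(1))g/2v^\star}(2L^3)^r\le n^{-b/v^\star+o(1)} .
\]

For larger $r$, let $0<|\lambda|\le CL^{1/4}$. On $[-4\sigma\sqrt L,4\sigma\sqrt L]$, the nonnegative function $y\mapsto(e^{\lambda y}-1-\lambda y)/\lambda^2$ and its derivative are bounded by $n^{o(1)}$. Its average over the $y_i$ thus exceeds its expectation under $F$ by at most $n^{-c}$. Since $\sum y_i=0$,
\[
\frac1N\sum_ie^{\lambda y_i}\le e^{\lambda^2v^\star/2}+\lambda^2n^{-c}\le e^{\lambda^2(v^\star+o(1))/2}.
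\]
Cover the integers in $(\sqrt L,N/L^2]$ by $O(L^2)$ blocks $[r_0,(1+1/L)r_0]$. If $\Gamma_r\ge g$ in such a block, then $|S_r|/r\ge x$, where $x=(1-o(1))\sqrt{g/r_0}=O(L^{1/4})$. Apply Doob's inequality to $\exp(\lambda r_0S_r/r)$, $r\ge r_0$, with $\lambda=\pm x/v^\star$, and then (T1). The probability for the block is at most
\[
2\exp\big(-(1-o(1))r_0x^2/2v^\star\big)=n^{-b/v^\star+o(1)} .
\]
Summing over the small values of $r$ and over the blocks proves $(a)$.

\medskip\noindent$(b)$
Let $Z_r=S_r/(N-r)$ and $\tau_r=r/(N(N-r))$, so that $\Gamma_r=Z_r^2/\tau_r$. The increment $Z_r-Z_{r-1}$ is the $r$-th value minus its conditional mean, divided by $N-r$. For $r\le N/2$ it is bounded by $B=C\sqrt L/N$.

By (T1), on an overwhelming event the values not yet drawn have mean square at most $v+o(1)$ at all these times. The predictable variation of $Z_r$ is then at most
\[
(v+o(1))\sum_{i\le r}(N-i)^{-2}=(v+o(1))\tau_r .
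\]
For $r>K$ we have $B\sqrt{g\tau_r}/\tau_r\le CL/\sqrt r=o(1)$. Apply (T2) on each of $O(L^2)$ blocks over which $\tau_r$ varies by a factor $1+O(1/L)$. Each block has probability at most $n^{-b/v+o(1)}$.

\medskip\noindent$(c)$
Given the extreme points, the other points are independent and uniform on the interval between the two groups. Consider the cut that separates the points on either side of its midpoint. The sum $S$ in (\ref{gain}) satisfies $2S=S'+\sum\xi_iy_i$. Here $S'$ is fixed by the conditioning, the sum runs over the non-extreme points, and the $\xi_i$ are independent random signs.

The extreme points contribute $O(N/L)$ to $\sum y_i^2$, so the random sum has variance $N(v+o(1))$. By its symmetry and (T3),
\[
\P[4S^2/N\ge g]\ge\P\Big[\sum\xi_iy_i\ge\sqrt{gN}\Big]\ge n^{-b/v-o(1)} .
\]

\medskip\noindent$(d)$
Let $\psi(\lambda)=\ln\E e^{\lambda Y}$. The function $2\psi(\lambda)/\lambda^2$ tends to $v$ at zero and to $\sigma^2$ at infinity. Its supremum $v^\star>v$ is thus attained at some $\lambda_\star\ne0$, which we may take positive after changing the sign of $Y$. At this point $x_\star=\psi'(\lambda_\star)=v^\star\lambda_\star$. The law of $Y$ tilted by $e^{\lambda_\star y}$ has mean $x_\star$ and relative entropy $x_\star^2/2v^\star$.

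Fix a small $\zeta>0$, and restrict the tilted law to a sufficiently large bounded interval $J$. The change of measure in Cram\'er's lower bound shows that, for large $r$, with probability at least
\[
\exp\big(-r(x_\star^2/2v^\star+\zeta)\big),
\]
$r$ independent copies of $Y$ all lie in $J$ and have average at least $x_\star-\zeta$.

Take $r=\lceil g/(x_\star-2\zeta)^2\rceil=O(L)$, and divide $J$ into finitely many intervals of length at most $\zeta$. By (\ref{regular}), the first $r$ values in the random order visit any prescribed sequence of these intervals with probability at least $(1-o(1))^r=n^{-o(1)}$ times that for independent copies of $Y$. So $S_r\ge r(x_\star-2\zeta)$ with probability at least $n^{-o(1)}\exp(-r(x_\star^2/2v^\star+\zeta))$. On this event $\Gamma_r\ge S_r^2/r\ge g$, and the cut is thin. Letting $\zeta\to0$ proves $(d)$.
\end{proof}

It remains to deduce the two corollaries.

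\begin{proof}[Proof of Corollary \ref{cor-lin}]
The inequality $\sinh(x)/x\le e^{x^2/6}$ says that a uniform variable has sub-Gaussian constant equal to its variance. The same is true of a Gaussian variable, and the property is preserved by independent sums. Hence $\varrho=1$, and $\kappa>0$ means $\delta>\varrho\gamma$. Theorems \ref{th-boot}$(i)$ and \ref{th-sub}$(i)$ apply.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-sqrt}]
Here $\gamma=\kappa=\delta/2<1$, and $\varrho<2$ means $\delta>\varrho\gamma$, so the same two results apply. The linear case was treated above. If $\sigma\ge(\sup m-\inf m)/2$, Hoeffding's lemma gives $v^\star\le\sigma^2+(\sup m-\inf m)^2/4\le2\sigma^2<2v$.
\end{proof}

\end{document}
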